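# On the tightness of the self-decomposability bound for weighted robust estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako showed that sum-of-norms regression estimators correct any number of outliers below a threshold computed by linear programming from the self-decomposability amplitude of the regressors. This threshold and the true number of correctable outliers both depend on how the samples are weighted. We ask how far apart they can be when each is given its best weights. The weights that are best for the computable threshold can be found by linear programming. With these weights, we prove that the worst-case ratio for regressors of dimension $n$ is, up to absolute constant factors,
$$\frac{n}{2^{\sqrt{2\log_2 n}}\,\log_2 n}.$$
The upper bound holds for any number of samples and needs no statistical or isometry assumption. The matching lower bound is attained by heavy-tailed regressors.

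## I. Introduction

An estimator that minimizes a sum of residual norms can return the exact parameters of a linear model even when some measurements are grossly wrong. The number of errors it tolerates depends on the regressors and is hard to compute, so in practice one relies on a computable lower bound. Such a bound is given by Bako [1], who reports empirical evidence of its tightness and suggests normalizing the regressors to improve it.

Normalization is one of many ways to weight the samples. In this paper we determine the best weights for the bound, and how much robustness the bound can still miss once they are used.

## II. The tightness problem

Let $Y=A^oX+F$, where $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^{m\times N}$ are known, $A^o$ is unknown, and $F$ has few nonzero columns (the outliers). Given a norm on $\mathbb R^m$ and weights $w_j>0$, consider
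$$\Psi_w(Y,X)=\operatorname*{arg\,min}_{A}\ \sum_{j=1}^N w_j\|y_j-Ax_j\|. \tag{1}$$
This is the estimator of [1] applied to rescaled data, with regressor matrix $X_w=X\operatorname{diag}(w)$.

Throughout, $X$ has no zero column and is *self-decomposable*: the matrix $X_{\ne k}$ obtained by deleting column $k$ has rank $n$ for every $k$. Its self-decomposability amplitude and the associated threshold are
$$\xi(X)=\max_k\min\{\|\gamma\|_\infty:x_k=X_{\ne k}\gamma\},\qquad \tau(X)=\tfrac12\big(1+1/\xi(X)\big).$$
By [1, Theorem 2], $\Psi_w(Y,X)=\{A^o\}$ for every norm whenever there are fewer than $\tau(X_w)$ outliers.

Let $\mathcal V=\{X^\top\lambda:\lambda\in\mathbb R^n\}$, and let $\pi(X)$ be the largest integer $d$ such that
$$\|z_S\|_1<\tfrac12\|z\|_1\quad\text{for all } z\in\mathcal V\setminus\{0\},\ |S|\le d. \tag{2}$$
By [1, Theorem 1], $\pi(X_w)$ is exactly the number of outliers that (1) always corrects when $m=1$. In that case (1) is the weighted least absolute deviation (LAD) estimator.

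**Problem.** Put
$$\tau^\star(X)=\sup_{w>0}\tau(X_w),\qquad \pi^\star(X)=\max_{w>0}\pi(X_w).$$
Determine $G(n)=\sup\pi^\star(X)/\tau^\star(X)$, where the supremum is over all $N$ and all self-decomposable $X\in\mathbb R^{n\times N}$. Optimizing the weights is essential here, since $\pi(X)/\tau(X)$ is unbounded even for $n=2$ and unit-norm columns (Section V).

**Relevant prior works.** The threshold $\tau$ comes from [1], [2]. The number $1/(2\tau)$ is also the first of the verifiable characteristics of Juditsky and Nemirovski [3]. They show that under restricted isometry of order $s$ their conditions certify order $\sqrt s$, and that this square root cannot in general be avoided. Giloni, Sengupta and Simonoff [4] formulate the choice of the most robust LAD weights as a nonlinear mixed integer program.

The closest algorithm is that of Kelner, Koehler, Meka and Rohatgi [5]. They rescale a Lasso design to exclude near-null vectors with small $\ell_1/\ell_\infty$ ratio, which is essentially the objective defining $\tau^\star$. Their recovery guarantee concerns Gaussian designs whose covariance has a suitable rescaling.

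For arbitrary matrices, the standard tools are reweightings that equalize or cap leverage scores [6]–[8]. These lose a factor of order $n$, because the scores sum to $n$. We know of no earlier bound $G(n)=o(n)$, and of no example showing $G(n)\ge n^{1-o(1)}$.

Our arguments are inspired by Rosenthal's theorem that reflexive subspaces of $L_1$ embed in some $L_p$ with $p>1$ [9], and by the embeddings of $\ell_p$ into $\ell_1$ built from stable laws [10]. Neither result is used in the proofs.

**Contributions.** The main result is that there are absolute constants $c,C>0$ such that, for all $n\ge2$,
$$c\,R(n)\le G(n)\le C\,R(n),\qquad R(n)=\frac{n}{2^{\sqrt{2\log_2n}}\log_2n}. \tag{3}$$
Thus the loss is smaller than $n/(\log n)^a$ for every fixed $a$ and large $n$, but it is not $O(n^{1-\epsilon})$ for any $\epsilon>0$. The upper bound yields a polynomial-time method that, for every $X$, returns weights whose certified robustness is within a factor $O(R(n))$ of the best achievable by any weights. We also obtain a power saving when $\pi^\star(X)$ is a fixed fraction of $N$.

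**Outline.** Section III studies the choice of weights. Section IV proves (3). Section V treats two special cases, and Section VI concludes.

**Notations.** We write $\mathbb I=\{1,\dots,N\}$, $\log=\log_2$, $L=\sqrt{2\log n}$ and $x_+=\max(x,0)$. The restriction of $z$ to $S\subset\mathbb I$ is $z_S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## III. A class of weighted estimators

By linear programming duality, the minimum in the definition of $\xi(X)$ equals the maximum of $|z_k|/\sum_{j\ne k}|z_j|$ over $z\in\mathcal V\setminus\{0\}$. Therefore
$$2\tau(X_w)=\min_{z\in\mathcal V\setminus\{0\}}\frac{\sum_jw_j|z_j|}{\max_jw_j|z_j|}. \tag{4}$$

Next, let $v^1,\dots,v^r\in\mathcal V$ and $h_j=(\sum_i(v^i_j)^2)^{1/2}$. Apply (2) to a standard Gaussian combination of the $v^i$ and take expectations. This gives
$$\|h_S\|_1\le\tfrac12\|h\|_1\qquad\text{if }|S|\le\pi(X), \tag{5}$$
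with strict inequality when $h\ne0$.

**Remark 1.** Testing the criterion of [1, Theorem 1] on rank-one matrices shows that no norm in (1) corrects more than $\pi(X_w)$ outliers in the worst case. By (5), the Euclidean norm corrects exactly that many. Both facts are known in joint sparse recovery [11], [12]. Hence $\pi^\star(X)$ is the best robustness in the whole class (1), for every $m$.

**Proposition 1 (Computing the weights).** *Let $\xi>0$. There is $w>0$ with $\xi(X_w)\le\xi$ if and only if the following linear system in $(w,\Gamma)$ is feasible:*
$$w_k\ge1,\qquad w_kx_k=\sum_{j\ne k}\Gamma_{kj}x_j,\qquad|\Gamma_{kj}|\le\xi w_j\quad(k\in\mathbb I,\ j\ne k).$$
*For $0<\epsilon<1$, weights with $\tau(X_w)\ge\tau^\star(X)-\epsilon$ are obtained by solving $O(\log(N/\epsilon))$ such systems.*

*Proof.* Substitute $\Gamma_{kj}=\gamma_{kj}w_j$ in the definition of $\xi(X_w)$ and scale $w$. By (4), $1/2<\tau^\star\le N/2$, so bisection on the value of $\tau$ gives the second claim. ∎

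The next lemma describes what prevents $\tau^\star$ from being large. It is a Collatz–Wielandt argument of the kind used in nonlinear Perron–Frobenius theory.

**Lemma 1.** *If $\rho>2\tau^\star(X)$, there are a nonempty set $K\subset\mathbb I$, numbers $w_k>0$ and vectors $z^k\in\mathcal V$ supported in $K$ such that*
$$z^k_k=1,\qquad\sum_{j\in K}w_j|z^k_j|\le\rho w_k\qquad(k\in K). \tag{6}$$

*Proof.* Let $H_k(w)=\min\{\sum_jw_j|z_j|:z\in\mathcal V,\ z_k=1\}$. By (4), $2\tau(X_w)=\min_kH_k(w)/w_k$.

Set $w^0_k=1$ and $w_k^{t+1}=1+H_k(w^t)/\rho$. Since $H$ is monotone, $w^t$ increases to some $w\in[1,\infty]^N$, and
$$H_k(w^t)/w^t_k\ge\rho(1-1/w^t_k).$$
If every $w_k$ were infinite, we would get $2\tau^\star\ge\rho$. So $K=\{k:w_k<\infty\}$ is nonempty.

For $k\in K$, a minimizer $z$ for $H_k(w^t)$ satisfies $\sum_jw^t_j|z_j|\le\rho w_k$. These minimizers are bounded as $t\to\infty$. Any limit point vanishes outside $K$ and satisfies (6). ∎

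This already gives a factor $n$, with an explicit constant.

**Corollary 1.** $\pi^\star(X)<n\,\tau^\star(X)$.

*Proof.* The matrix $[w_jz^k_j/w_k]_{k,j\in K}$ has trace $|K|$, rank at most $n$ and absolute row sums at most $\rho$. Hence $|K|\le n\rho$. By (2) for the best weights, every nonzero vector of $\mathcal V$ has at least $2\pi^\star+1$ nonzero entries, so $|K|\ge2\pi^\star+1$. Let $\rho\downarrow2\tau^\star$. ∎

## IV. Tightness of the optimally weighted bound

### A. An upper bound for all regressors

The idea is to combine $r$ randomly chosen vectors from Lemma 1. By (5), the $\ell_1$ mass per vector must halve repeatedly as $r$ grows. In the extremal case the $i$th halving takes about $i$ doublings of $r$, so about $L$ halvings occur before $r$ reaches $n$. At that point the rank of $X$ gives a lower bound on the remaining mass. Three lemmas make this precise.

Let $v$ be a random vector in $\mathcal V$ with finitely many values and $\|v\|_1\le1$. Put $q_j(u)=\mathbb P(|v_j|>u)$, and define a measure $\mu$ on pairs $(j,b)\in\mathbb I\times[0,\infty)$ by
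$$\int g\,d\mu=\sum_j\int_{\{u\ge0:\,q_j(u)>0\}}q_j(u)\,g\big(j,-\log q_j(u)\big)\,du.$$
The mass of $\{j\}\times[0,\infty)$ is $\mathbb E|v_j|$. Let $\alpha(x)=\min(1,2^{-x/2})$.

For an integer $t\ge0$, take $r=2^t$ independent copies $v^1,\dots,v^r$ of $v$ and form $h$ as in (5). The triangle inequality in $\mathbb R^r$ gives
$$h_j\le\int_0^\infty\big|\{i:|v^i_j|>u\}\big|^{1/2}du.$$
The integrand has mean at most $\min\big(rq_j(u),\sqrt{rq_j(u)}\big)$. Thus, for any $\kappa_j\ge0$,
$$\sum_j\kappa_j\,\mathbb Eh_j\le r\int\kappa_j\,\alpha(t-b)\,d\mu. \tag{7}$$

**Lemma 2.** *Let $1\le d\le\pi(X)$, and let $p_j\ge0$ satisfy $\sum_jp_j\le d/2$. For every integer $t\ge0$,*
$$\int\Big[(2-2^{t-b})\mathbf 1\{2^{t-b}\le p_j\}-\alpha(t-b)\Big]d\mu\le3\cdot2^{-t/2}. \tag{8}$$

*Proof.* Let $u_j=\min\{u\ge0:rq_j(u)\le p_j\}$ and $S_i=\{j:|v^i_j|>u_j\}$. Then $\mathbb E|S_i|\le d/(2r)$. Call $i$ *heavy* if $|S_i|>d/\sqrt r$, and *light* otherwise. By Markov's inequality, the expected number of heavy indices is at most $\sqrt r/2$.

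Let $S$ be the union of the $S_i$ over light $i$. The sum $\sum_i|S_i|\mathbf 1\{i\text{ light}\}$ has mean at most $d/2$ and variance at most $d^2/(2\sqrt r)$. So $\mathbb P(|S|>d)\le2/\sqrt r$. Since $\|h\|_1\le r$, (5) gives
$$\mathbb E\|h_S\|_1\le\tfrac12\mathbb E\|h\|_1+\sqrt r.$$

Put $M_j=\max_i|v^i_j|\mathbf 1\{j\in S_i\}$. Then $\sum_jM_j$ is at most $\|h_S\|_1$ plus the number of heavy indices. Hence
$$\sum_j\mathbb EM_j\le\tfrac12\mathbb E\|h\|_1+\tfrac32\sqrt r.$$
For $u\ge u_j$ we have
$$\mathbb P(M_j>u)=1-(1-q_j(u))^r\ge rq_j(u)\big(1-rq_j(u)/2\big).$$
Integrate this over $u\ge u_j$ to bound $\mathbb EM_j$ from below, bound $\mathbb E\|h\|_1$ by (7), and multiply by $2/r$. ∎

The next lemma uses an exchangeability argument similar to that of [8, Theorem 1].

**Lemma 3.** *Let $Z$ be a square matrix with unit diagonal and rank at most $n$. If $k_0,\dots,k_r$ are independent, identically distributed indices and $r\ge4n$, then*
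$$\mathbb E\Big(\sum_{i=1}^rZ_{k_ik_0}^2\Big)^{1/2}\ge\tfrac12.$$

*Proof.* The matrix $[Z_{k_ik_{i'}}]_{i,i'=0}^r$ has unit diagonal and rank at most $n$. Suppose $s$ of its columns have an off-diagonal part of Euclidean norm less than $1$. The corresponding principal submatrix $P$ satisfies
$$s^2=(\operatorname{tr}P)^2\le n\|P\|_F^2\le2ns,$$
so $s\le2n$. By exchangeability, column $0$ is one of these with probability at most $2n/(r+1)<1/2$. ∎

We will add the inequalities (8) with suitable multipliers, which the following deterministic lemma supplies. Set $\psi(x)=x-|x|/2$, an increasing function with slopes $3/2$ and $1/2$.

**Lemma 4.** *Let $\beta_0,\beta_1,\dots$ be integers with*
$$\beta_0\le3,\qquad0\le\beta_{i+1}-\beta_i\le2,\qquad\beta_i\ge1+i/2.$$
*Divide the nonnegative integers into consecutive periods numbered from $0$, period $i$ having $\beta_i+31$ elements. Let $i(t)$ be the period of $t$. Fix an integer $\bar t\ge0$ and put $\bar k=i(\bar t)$. For an integer $\ell\ge0$ and a real $b\ge0$, define*
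$$\mathcal E=\big\{0\le t\le\bar t:\ b-t\ge\beta_{i(t)}-\psi(i(t)-\ell)\big\},$$
$$\Phi(\ell,b)=\sum_{t=0}^{\bar t}2^{i(t)}\Big[(2-2^{t-b})\mathbf 1\{t\in\mathcal E\}-\alpha(t-b)\Big].$$
*Then*
$$2^{\bar k}\big(1+|\bar k-\ell|\big)\,\alpha(\bar t-b)\le8\,\Phi(\ell,b)+2^{\ell+8}. \tag{9}$$

*Proof.* Let $t^\circ=\min(\lfloor b\rfloor,\bar t)$ and $k=i(t^\circ)$. Since $\beta_i-\psi(i-\ell)\ge1$, every $t\in\mathcal E$ satisfies $t\le b-1$ and $t\le t^\circ$. Therefore
$$\sum_{t\in\mathcal E}2^{i(t)}2^{t-b}\le2^k,\qquad\sum_{t^\circ<t\le\bar t}2^{i(t)}\alpha(t-b)\le\sum_{s\ge0}2^{k+1+s/4-s/2}\le13\cdot2^k.$$
With $\mathcal U=\{0,\dots,t^\circ\}\setminus\mathcal E$, it follows that
$$\Phi\ge\sum_{t\le t^\circ}2^{i(t)}-2\sum_{t\in\mathcal U}2^{i(t)}-14\cdot2^k. \tag{10}$$

Let $x$ be the number of $t\le t^\circ$ in period $k$. We have $\beta_i\ge\beta_k-2(k-i)$ for $i\le k$, $\sum_{i<k}(k-i)2^i\le2^{k+1}$, and $\beta_k\le3\cdot2^k$. Hence
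$$\sum_{t\le t^\circ}2^{i(t)}\ge2^kx+(2^k-1)(\beta_k+31)-4\cdot2^k\ge2^k(x+\beta_k+24)-31.$$

Put $D=\beta_k-\psi(k-\ell)\ge1$. Every $t\in\mathcal U$ satisfies $t^\circ-t<D+\frac32(k-i(t))$. At most $D+1$ of these have $t^\circ-t<D$, and they contribute at most $2^k(D+1+x)$ to $2\sum_{\mathcal U}2^{i(t)}$. The others lie in periods $i<k$, with at most $2(k-i)$ in period $i$, and contribute at most $8\cdot2^k$. So (10) gives
$$\Phi\ge2^k\big(1+\psi(k-\ell)\big)-31.$$
Now $\psi(k-\ell)=|k-\ell|/2-2(\ell-k)_+$ and $2^{k+1}(\ell-k)_+\le2^\ell$. Thus
$$\Phi+32\cdot2^\ell\ge2^{k-1}\big(1+|k-\ell|\big). \tag{11}$$

Finally, let $s=\bar k-k\ge0$. The left side of (9) is at most $4^s\alpha(\bar t-b)\,2^k(1+|k-\ell|)$. If $s\ge2$, then $\bar t-b\ge31(s-1)$. So $4^s\alpha(\bar t-b)\le4$ in all cases, and (9) follows from (11). ∎

**Theorem 1 (Upper bound).** *For $n\ge2$, every self-decomposable $X\in\mathbb R^{n\times N}$ satisfies $\pi^\star(X)\le C\,R(n)\,\tau^\star(X)$.*

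*Proof.* Rescaling columns changes neither side, so assume $\pi(X)=\pi^\star(X)=d\ge1$. Apply Lemma 1 with $\rho=3\tau^\star(X)$. As in Corollary 1, $|K|>d$.

*Step 1: normalization.* Scale $w$ so that its $d$th smallest entry is $1$, and let $S\subset K$ index the $d$ smallest entries. By (2) and (6),
$$\|z^k_S\|_1\le\|z^k_{K\setminus S}\|_1\le\rho w_k.$$
Hence $\sum_j\max(w_j,1)|z^k_j|\le2\rho w_k$. With $\ell_j=\lfloor\log\max(w_j,1)\rfloor$, we obtain
$$\sum_{j\in K}2^{\ell_j}|z^k_j|\le4\rho\,2^{\ell_k}\qquad(k\in K). \tag{12}$$

For $i\in\mathbb Z$ let
$$B_i=\frac1d\sum_{j\in K}2^{\psi(i-\ell_j)}.$$
Then $2^{1/2}\le B_{i+1}/B_i\le2^{3/2}$, and $B_0\ge1$ because $\ell_j=0$ on $S$. Adding the same nonnegative integer to all the $\ell_j$ preserves (12) and shifts the sequence $(B_i)$. We may therefore assume $1\le B_0<4$.

The integers $\beta_i=\lceil\log(2B_i)\rceil$, $i\ge0$, now satisfy the hypotheses of Lemma 4. Choose $\bar t$ with $4n\le2^{\bar t}<8n$, and set
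$$\kappa_j=2^{\bar k}\big(1+|\bar k-\ell_j|\big),\qquad W=\sum_{j\in K}\kappa_j2^{-\ell_j}.$$

*Step 2: an upper bound on $W$.* Draw $k\in K$ with probability $\kappa_k2^{-\ell_k}/W$, and let $v=z^k/(4\rho2^{\ell_k})$. By (12), $\|v\|_1\le1$ and $\int2^{\ell_j}d\mu\le1$.

For $t$ in period $i$, apply Lemma 2 with $p_j=2^{\psi(i-\ell_j)-\beta_i}$ on $K$ and $p_j=0$ elsewhere. These numbers sum to at most $d/2$. Multiply by $2^{i(t)}\le2^{t/4}$ and sum over $t\le\bar t$ to get
$$\int\Phi(\ell_j,b)\,d\mu\le3\sum_{t\ge0}2^{-t/4}\le19.$$
By (9), $\int\kappa_j\alpha(\bar t-b)\,d\mu\le408$.

Now apply Lemma 3 to $Z_{kj}=2^{\ell_j-\ell_k}z^k_j$, with the same law of $k$ and with $r=2^{\bar t}$. Together with (7), this gives
$$\frac12\le\frac{4\rho}{W}\sum_j\kappa_j\,\mathbb Eh_j\le\frac{32\rho n}{W}\int\kappa_j\alpha(\bar t-b)\,d\mu.$$
Therefore $W\le C\rho n$.

*Step 3: a lower bound on $W$.* Since $1+|\bar k-i|\le(1+|\bar k-\ell_j|)(1+|i-\ell_j|)$,
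$$\sum_{i=0}^{\bar k}2^{\bar k-i}(1+\bar k-i)B_i=\frac1d\sum_j2^{\bar k-\ell_j}\sum_{i=0}^{\bar k}(1+\bar k-i)2^{-|i-\ell_j|/2}\le\frac{CW}{d}. \tag{13}$$
Let $J=\bar k+1$. The first $J$ periods contain $0,\dots,\bar t$, so
$$\log n\le\sum_{i<J}(\beta_i+31)\le\sum_{i<J}\log B_i+33J.$$
By the arithmetic–geometric mean inequality, the left side of (13) is at least
$$J\,2^{(J-1)/2}(J!)^{1/J}n^{1/J}2^{-33}\ge c\,J^2\,2^{L+(J-L)^2/(2J)}.$$
This is at least $cL^22^L$. For $J\ge L/2$ that is immediate, and for $J<L/2$ it follows from $(J-L)^2/(2J)\ge L/4$.

Steps 2 and 3 give $dL^22^L\le C\rho n$, which is the claim. ∎

Combining Theorem 1 with Proposition 1 for $\epsilon=1/4$ gives the following.

**Corollary 2.** *For rational $X$ and $n\ge2$, one can compute in polynomial time weights $w$ with $\tau(X_w)\ge c\,\pi^\star(X)/R(n)$.*

### B. A matching family of regressors

The construction has about $L$ blocks of columns. Block $i$ has of order $2^id$ columns and carries a fraction of order $2^{-i}$ of the mass of each row.

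For $s\ge16$ put
$$a(s)=2^{-(s^2-256)/2},\qquad\omega(s)=2^{-s}/s,\qquad f(s)=\omega(s)/a(s).$$
The function $f$ increases to infinity. Let $\sigma_1,\dots,\sigma_n$ be independent with $\mathbb P(\sigma_k\ge s)=a(s)$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the $\sigma_k$. For nonnegative $g$,
$$\mathbb E[f(\sigma_k)g(\sigma_k)]=\ln2\int_{16}^\infty2^{-s}g(s)\,ds. \tag{14}$$
Define $s_*$ by $a(s_*)=1/n$, and let $M=\lceil s_*\rceil+2\le L+19$. For integers $16\le i<M$, define a random vector $\zeta^i\in\mathbb R^n$ by
$$\zeta^i_k=\epsilon_kf(\sigma_k)\mathbf 1\{i\le\sigma_k<i+1\}.$$

**Lemma 5.** *Let $\chi_i\in[0,1]$ be random variables, with arbitrary dependence on the $\zeta^i$, such that $\sum_i2^{i+12}\mathbb E\chi_i\le1$. Then for every $\lambda\ne0$,*
$$\sum_i\mathbb E\big[(1-2\chi_i)|\lambda^\top\zeta^i|\big]>2^{-M}\|\lambda\|_1.$$

*Proof.* Let $k$ range over the support of $\lambda$. For $u\ge\|\lambda\|_\infty f(16)$, define $s_k(u)$ by $|\lambda_k|f(s_k(u))=u$, and put $Q(u)=\sum_ka(s_k(u))$. The function $Q$ is continuous, starts at a value at least $1$, and tends to $0$. Choose $\theta$ with $Q(\theta)=1$.

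Since $uQ(u)=\sum_k|\lambda_k|\omega(s_k(u))$ decreases, $Q(u)\le\theta/u$ for $u\ge\theta$. The numbers $s_k=\min(s_k(\theta),s_*)$ satisfy
$$\sum_ka(s_k)\le2,\qquad|\lambda_k|f(s_k)\le\theta,\qquad\sum_k|\lambda_k|\omega(s_k)\ge\theta. \tag{15}$$

We first bound the total mass from below. Let $\gamma_k=|\lambda_k|f(\sigma_k)\mathbf 1\{\sigma_k<M\}$. The triangle inequality and averaging over signs give
$$\sum_i\mathbb E|\lambda^\top\zeta^i|\ge\mathbb E\Big|\sum_k\epsilon_k\gamma_k\Big|\ge\mathbb E\max_k\gamma_k.$$
For $u\ge\theta$, Bonferroni's inequality gives $\mathbb P(\max_k\gamma_k>u)\ge\sum_k\mathbb P(\gamma_k>u)-\theta^2/(2u^2)$. Integrating,
$$\mathbb E\max_k\gamma_k\ge\sum_k\mathbb E(\gamma_k-\theta)_+-\theta/2.$$
Since $(\gamma_k-\theta)_+\ge(\gamma_k-\theta)\mathbf 1\{\sigma_k\ge s_k\}$, (14) and (15) yield
$$\sum_i\mathbb E|\lambda^\top\zeta^i|\ge\sum_k|\lambda_k|(2^{-s_k}-2^{-M})-\tfrac52\theta. \tag{16}$$

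Next we bound the mass selected by the $\chi_i$. Put $t_k=s_k+1+8/s_k\le M$. In each $\lambda^\top\zeta^i$, separate the terms with $\sigma_k\ge t_k$. By (14), their expected absolute values, summed over $i$ and $k$, total $\sum_k|\lambda_k|(2^{-t_k}-2^{-M})$.

Let $U_i$ be the sum of the remaining terms. The Cauchy–Schwarz inequality, the independence of the signs and (14) give
$$\Big(\sum_i\mathbb E\chi_i|U_i|\Big)^2\le\sum_i2^{-i-12}\mathbb EU_i^2\le2^{-11}\sum_k\lambda_k^2\int_{16}^{t_k}4^{-s}f(s)\,ds. \tag{17}$$
The integrand is $sg(s)$, where $g(s)=8^{-s}/(s^2a(s))$ satisfies
$$g'(s)/g(s)=(s-3)\ln2-2/s\ge s/2\qquad(s\ge16).$$
So the integral is at most $2g(t_k)$. Since $t_k\ge s_k+1$ and $(t_k^2-s_k^2)/2\le s_k+10$, we have $2g(t_k)\le2^8a(s_k)f(s_k)^2$. By (15), the right side of (17) is then at most $\theta^2/4$. Hence
$$\sum_i\mathbb E\chi_i|\lambda^\top\zeta^i|\le\sum_k|\lambda_k|(2^{-t_k}-2^{-M})+\theta/2. \tag{18}$$

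As $1-2^{-x}\ge x/2$ on $[0,1]$, we have $2^{-s_k}-2\cdot2^{-t_k}\ge4\omega(s_k)$. Subtracting twice (18) from (16) and using (15) leaves at least $2^{-M}\|\lambda\|_1+\theta/2$. ∎

**Theorem 2 (Lower bound).** *For every $n\ge2$ there is a self-decomposable matrix $X$ with $n$ rows such that $\pi(X)\ge c\,R(n)\,\tau^\star(X)$.*

*Proof.* We use the margin in Lemma 5 to put a large entry in every column. Let $\eta=n2^{-M}/(2M)$. Choose a coordinate $k$ uniformly and independently, and add $\eta\epsilon_k$ to that coordinate of $\zeta^i$. The resulting vector is bounded and has sup norm at least $\eta$. Each of its coordinates has changed by $2^{-M}/(2M)$ in mean absolute value.

Round this vector to a fine finite subset of its range, and alter it on an event of small probability to make all probabilities rational. We obtain a finitely valued vector $\tilde\zeta^i$ with
$$\|\tilde\zeta^i\|_\infty\ge\eta,\qquad\mathbb E|\tilde\zeta^i_k-\zeta^i_k|\le2^{-M}/M\quad\text{for all }k. \tag{19}$$
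Let $d$ be a common denominator of all these probabilities, and put $N_i=2^{i+12}d$. Block $i$ of $X$ consists of $N_i\,\mathbb P(\tilde\zeta^i=x)$ copies of the column $x/N_i$, for each value $x$.

*The matrix corrects $d$ outliers.* Let $|S|\le d$. On the event $\tilde\zeta^i=x$, let $\chi_i$ be the fraction of the copies of $x/N_i$ in block $i$ that belong to $S$. Then $\sum_iN_i\mathbb E\chi_i=|S|\le d$. For $z=X^\top\lambda$ with $\lambda\ne0$, Lemma 5 and (19) give
$$\|z\|_1-2\|z_S\|_1=\sum_i\mathbb E\big[(1-2\chi_i)|\lambda^\top\tilde\zeta^i|\big]>0.$$
Thus $X$ is self-decomposable and $\pi(X)\ge d$.

*No weights give a large threshold.* Fix $w>0$, and let $w_{j_0}|X_{kj_0}|$ be a largest entry of $X_w$ in absolute value. It is at least $w_j\|x_j\|_\infty$ for every $j$. Using row $k$ of $X$ in (4) gives
$$2\tau(X_w)\le\sum_j\frac{|X_{kj}|}{\|x_j\|_\infty}\le\frac1\eta\sum_iN_i\,\mathbb E|\tilde\zeta^i_k|.$$
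By (14) and (19), $\mathbb E|\tilde\zeta^i_k|\le2^{-i-1}+2^{-M}\le2^{-i}$. Therefore
$$2\tau^\star(X)\le2^{13}M^22^Md/n\le CL^22^Ld/n.\qquad∎$$

Theorems 1 and 2 together prove (3).

## V. Discussions on some special cases

### A. Scenario with a fixed fraction of outliers

In Theorem 2 the fraction $d/N$ tends to zero as $n$ grows. This cannot be avoided.

**Proposition 2.** *Suppose $\pi^\star(X)\ge\delta N$ with $\delta>0$, and let $\Delta=\lceil\log(1/\delta)\rceil+7$. Then $\pi^\star(X)\le C\,n^{1-1/(2\Delta)}\,\tau^\star(X)$.*

*Proof.* Take $d,\rho,S,\bar t$ and the $z^k$ as in Theorem 1. Let $v=z^k/(4\rho)$ with $k$ uniform on $S$. Then $\|v\|_1\le1$, by (12) before the shift. The function $P(t)=\int\alpha(t-b)\,d\mu$ is nonincreasing and $P(0)\le1$. Lemma 3 for $[z^k_j]_{k,j\in S}$, together with (7), gives $P(\bar t)\ge d/(64\rho n)$.

Apply Lemma 2 with $p_j=2^{6-\Delta}\le\delta/2\le1/4$:
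$$\tfrac74\,\mu\{b\ge t+\Delta-6\}\le P(t)+3\cdot2^{-t/2}.$$
For $b<t+\Delta-6$ we have $\alpha(t+\Delta-b)\le\alpha(t-b)/8$. Hence
$$P(t+\Delta)\le\big(\tfrac47+\tfrac18\big)P(t)+2\cdot2^{-t/2}.$$
Since $\frac47+\frac18<2^{-1/2}$, iteration gives $P(\bar t)\le Cn^{-1/(2\Delta)}$. ∎

### B. Two regressors with unit norm

Let $p\ge4$ be an integer and $\sin\vartheta=3/(2p)$. Let $X$ consist of $p$ copies of $(\cos\vartheta,\sin\vartheta)^\top$, $p$ copies of $(\cos\vartheta,-\sin\vartheta)^\top$, and one column $(0,1)^\top$. These columns are already normalized as suggested in [1, Remark 1]. The vectors of $\mathcal V$ are
$$z=\big(u,\dots,u,\ v,\dots,v,\ p(u-v)/3\big),\qquad u,v\in\mathbb R.$$
Taking $u=-v=1$ in (4) gives $\tau(X)\le2$. On the other hand,
$$\|z\|_1-2\|z_S\|_1\ge\big(2p/3-2|S|\big)\big(|u|+|v|\big),$$
so every number of outliers below $p/3$ is corrected. Thus $\pi(X)/\tau(X)$ is unbounded as $p\to\infty$.

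Giving the last column weight $1/p$ raises $\tau$ to at least $p/2$. This is within $1/2$ of $\tau^\star(X)$, because $\mathcal V$ contains a vector with only $p+1$ nonzero entries.

## VI. Conclusions

The weights that maximize the self-decomposability threshold can be computed to any accuracy by linear programming. With them, the worst-case factor by which the threshold underestimates the best achievable robustness is of order $n/(2^{\sqrt{2\log n}}\log n)$, regardless of the number of samples.

The absolute constants were not optimized, and for moderate $n$ the explicit bound of Corollary 1 is the more useful one. We also did not try to minimize $N$ in Theorem 2. The upper bound carries over to the stronger linear programming conditions of [3], since they dominate $\tau$. Their exact worst-case ratio remains open.
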